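# A Halftone Law for Or's of And's with Irrelevant Attributes, with Application to the Guarantees on MAP Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the large-sample limit of the exact maximum a posteriori (MAP) Bayesian Or's of And's classifier on data with a fixed number of relevant binary attributes and $J$ irrelevant ones. The irrelevant attributes are independent coins of bias $\xi$, with $\log\xi/\log(1-\xi)$ irrational. Their number is more than polylogarithmic, and at most polynomial, in the sample size $N$. The probability $p$ of a positive label is a nonconstant function of the relevant attributes with values in $(0,1)$.

Under the Poisson prior, and up to exchanging the two predictions, the MAP model predicts 1 on a fraction $(p-p_{\min})/(p_{\max}-p_{\min})$ of the inputs that have label probability $p$. It reproduces intermediate probabilities as a halftone print reproduces gray. If $p$ takes three or more values, the model has $\Omega(N/(\log J\log N))$ patterns, even when the optimal classifier is one literal. In one example, lowering the label noise on 1% of the population raises the limiting error from 0.300 to 0.397. The proof determines, up to an additive constant, how much information about random labels one literal can store: $\log(J/\log N)$ nats.

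## 1 Introduction

We ask how far the guarantees for Bayesian Or's of And's (BOA) models can be improved. Wang *et al.* [1] proposed these models as classifiers small enough for a person to read. They showed that the prior limits the size of a MAP model, that it can justify discarding infrequent patterns, and that the likelihood controls the true risk up to a complexity term. These guarantees weaken as the data set grows. One might hope that this comes from the worst-case analysis, and that the MAP model stays small and accurate on independent observations with a simple optimal classifier.

As in [1], a *literal* fixes the value of one attribute, a *pattern* is an *and* of literals, and a *pattern set* is an *or* of patterns. The BOA likelihood allows two label probabilities, one where the pattern set applies and one where it does not. We study data whose true probability $p$ may take more values. The data also have many irrelevant attributes, which are independent biased coins. Section 3 gives the conditions on their number and bias, which exclude fair coins.

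For the Poisson prior we find the limit exactly, up to exchanging the two predictions. The two fitted probabilities converge to the smallest and largest values of $p$, however rare those values are. The model produces each intermediate value by covering the appropriate fraction of that region with patterns on the irrelevant attributes. It therefore recovers the true partition when $p$ takes two values, and overfits by a constant amount when $p$ takes three or more. For the Beta-Binomial prior, with logarithmic pattern lengths allowed, we prove the same overfitting but only bracket the fitted probabilities.

On such data, the size bound of [1] for the Poisson prior can be improved by at most a factor $O(\log N)$. The complexity term of their generalization bound cannot be made to vanish. Requiring each pattern to cover a small fixed fraction of the data, which [1] do to save computation, changes the estimator and removes the overfitting.

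## 2 Related Work

Size and support bounds for optimal rule models were developed further in [2, 3]. They hold for every data set and do not identify the model selected from a random sample.

Grünwald and Langford [4] showed that MAP and minimum description length classifiers can be inconsistent when the noise rate varies between inputs. The idea that easy examples can drive overfitting is theirs, and [7] demonstrates a related effect in regression. The closest work to ours is that of Zhu and Srebro [5], who find the exact worst-case limiting error along the regularization path. Zhu, Ohannessian and Srebro [6] treat PAC-Bayesian rules. The lower bounds in [4, 5] construct a hypothesis class and a prior for the purpose. Here the class, prior and likelihood are those of an existing method, and we find the limit for each distribution in our family.

Manoj and Srebro [8] show that the shortest interpolating program has the nearest-neighbor error under constant label noise, and Harel *et al.* [9] study minimal networks. Donoho [10] found a related sampling effect in denoising. The BOA limit behaves differently. It does not interpolate, and under the Poisson prior constant noise causes no overfitting.

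The size of disjunctive normal forms for random functions on the whole cube is studied in [11, 12]. We need a prescribed confusion matrix on a sparse sample. We also need more than the leading constant, because a continuum of BOA models ties at leading order.

Our construction combines Lindeberg-style replacement with the ideas of soft covering [13] and successive encoding [14]. Lemma 1 is the standard argument behind PAC-Bayesian bounds [15]. The sandwiching used for Theorem 4 is a crude form of DNF sparsification [16].

## 3 Bayesian or's of and's with irrelevant attributes

The data set $S$ consists of $N$ independent copies of $(U,Z,Y)$.

The relevant attributes $U\in\{0,1\}^r$ and the label $Y\in\{0,1\}$ have a fixed joint law. A value $u$ with $w_u=P(U=u)>0$ is a *cell*. We assume that $p_u=P(Y=1\mid U=u)$ lies in $(0,1)$ and is not the same in all cells. Its extreme values are $p_{\min}$ and $p_{\max}$.

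The irrelevant attributes $Z\in\{0,1\}^J$ are independent Bernoulli$(\xi)$ variables, independent of $(U,Y)$. We assume

$$\frac{\log\xi}{\log(1-\xi)}\notin\mathbb Q,\qquad \frac{\log J}{\log\log N}\to\infty,\qquad J\le N^{O(1)}.$$

Every rational $\xi\ne 1/2$ qualifies, since $\xi^m=(1-\xi)^n$ forces $m=n$ on comparing denominators. **These assumptions are in force in all our theorems.**

Logarithms are natural, $h$ is binary entropy, and $\mathrm{kl}$ is binary relative entropy. Set

$$\Lambda=\log\frac{J}{\log N}\sim\log J,\qquad L_0=\frac{\log N}{h(\xi)}.$$

"With high probability" (w.h.p.) means with probability tending to 1 as $N\to\infty$. Implied constants may depend on anything held fixed.

### 3.1 Prior

A pattern set $A$ has $|A|$ patterns and $\ell(A)$ literals in total. We use the two priors of [1].

The **Poisson prior** has fixed parameters $\lambda_M,\lambda_L>0$ and no limit on pattern length:

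$$P(A)\propto \mathrm{Poisson}(|A|;\lambda_M)\prod_{a\in A}\mathrm{Poisson}(|a|;\lambda_L)\binom{J+r}{|a|}^{-1}2^{-|a|}.$$

The **Beta-Binomial prior** draws, for each length $l\le L$, an inclusion probability from $\mathrm{Beta}(\alpha_l,\beta_l)$. It then includes each pattern of length $l$ independently with that probability. We take the pool to consist of all $K_l$ patterns of length $l$. We assume that the $\alpha_l$ are bounded positive integers, that $1\le\beta_l\le K_l$, and that $2L_0\le L\le\min(J,N^{1/3})$.

### 3.2 Likelihood

The classifier $f_A$ predicts 1 when some pattern of $A$ applies. With fixed positive hyperparameters and the Beta function $\mathrm B$, the likelihood is

$$P(S\mid A)=\frac{\mathrm B(\mathrm{TP}+\alpha_+,\mathrm{FP}+\beta_+)}{\mathrm B(\alpha_+,\beta_+)}\cdot\frac{\mathrm B(\mathrm{TN}+\alpha_-,\mathrm{FN}+\beta_-)}{\mathrm B(\alpha_-,\beta_-)}.$$

A MAP model maximizes $P(A)P(S\mid A)$.

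Replacing $f_A$ by $1-f_A$ changes the log likelihood by only $O(\log N)$, so our limits are stated up to this complementation. We call $A$ *oriented* if $\mathrm{TP}\cdot\mathrm{TN}>\mathrm{FP}\cdot\mathrm{FN}$.

## 4 The Cost of Fitting Noise with Patterns

Let $Q_A(u,y)$ be the fraction of training observations with $(U,Y)=(u,y)$ that $A$ covers. Let $q_A(u)$ be the probability that $A$ covers a new observation in cell $u$. We call $(Q_A,q_A)$ the *profile* of $A$. The true risk is

$$R(A)=\sum_u w_u\big[p_u(1-q_A(u))+(1-p_u)q_A(u)\big].$$

Any array $Q$ with entries in $[0,1]$ defines a bit $F$ through $P(F=1\mid U,Y)=Q(U,Y)$. We write

$$H(Q)=H(Y\mid F),\qquad I(Q)=I(Y;F\mid U).$$

On new data, $f_A$ is independent of $Y$ given $U$. Thus $I(Q_A)$ measures how much training noise $A$ has fitted.

Call $Q$ *regular* if in each cell its two entries are both 0, both 1, or distinct numbers in $(0,1)$.

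**Theorem 1.**

*(a) W.h.p., every pattern set satisfies*
$$(\Lambda+2)\,\ell(A)\ge N\,I(Q_A)-O(N^{3/4}).$$
*For fixed $\delta>0$, w.h.p. every $A$ with $I(Q_A)\ge\delta$ has $|A|=\Omega(N/(\Lambda\log N))$.*

*(b) Fix a regular $Q$. W.h.p. there is a set $A$ of $O(N/(\Lambda\log N))$ patterns, each of length at most $2L_0$, such that*
$$\|Q_A-Q\|=O(1/\Lambda),\qquad \ell(A)\le \frac{N\,I(Q)}{\Lambda}+O\!\left(\frac N{\Lambda^2}\right).$$

A literal can therefore store $\Lambda+O(1)$ nats. The Poisson prior charges $\log J+O(1)$ nats for it, which is larger by $\log\log N+O(1)$. This surcharge is invisible at leading order, but it decides which model is the MAP. All proofs are in Appendix A.

## 5 Limits on the Guarantees for MAP BOA Models

For $0\le\theta_0\le p_{\min}$ and $p_{\max}\le\theta_1\le1$, define the *calibrated profile with levels $(\theta_0,\theta_1)$* by

$$q(u)=\frac{p_u-\theta_0}{\theta_1-\theta_0},\qquad Q(u,1)=\frac{q(u)\theta_1}{p_u},\qquad Q(u,0)=\frac{q(u)(1-\theta_1)}{1-p_u}.\tag{1}$$

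In every cell, covered training observations then have positive rate $\theta_1$ and uncovered ones have positive rate $\theta_0$. The *halftone profile* $(Q^\circ,q^\circ)$ is the one with levels $(p_{\min},p_{\max})$. Put

$$I_0=I(Q^\circ)=\sum_u w_u\big[h(p_u)-q^\circ(u)h(p_{\max})-(1-q^\circ(u))h(p_{\min})\big].$$

By strict concavity of $h$, we have $I_0>0$ exactly when $p$ takes at least three values.

**Theorem 2.** *Take the Poisson prior. W.h.p., every MAP model $A^*$ has a profile within $o(1)$ of the halftone profile or of its complement. In the first case,*
$$q_{A^*}(u)=\frac{p_u-p_{\min}}{p_{\max}-p_{\min}}+o(1)\quad\text{in every cell.}$$
*The pattern sets with such profiles carry all but $o(1)$ of the posterior mass. Moreover,*
$$\ell(A^*)=(I_0+o(1))\frac N{\log J},$$
*and $|A^*|=\Omega(N/(\log J\log N))$ if $I_0>0$. If the posterior is restricted to oriented sets, the same conclusions hold and the complement does not occur.*

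The limit does not depend on any hyperparameter, and the fractions $q^\circ(u)$ do not depend on the cell weights. Theorem 1 of [1] gives $|A^*|=O(N/\log J)$ in this setting. When $p$ takes three or more values, that bound is therefore within a factor $O(\log N)$ of the truth.

**Theorem 3.** *Take the Beta-Binomial prior. W.h.p., every MAP model has a profile within $o(1)$ of some calibrated profile or of its complement. If $p$ takes at least three values, every MAP model has $\Omega(N/(\log J\log N))$ patterns.*

Suppose some cell has $p_{\min}<p_u<p_{\max}$ and $p_u\neq1/2$. Then (1) keeps $q(u)$ away from 0 and 1. Under either prior, and in either orientation, the MAP risk exceeds the optimal risk by a constant.

We next consider restricting the search to frequent patterns. Let $H_*$ be the minimum of $H(Y\mid F)$ over Boolean functions $F$ of $U$.

**Theorem 4.** *Take either prior and fix $0<\kappa<\min_u w_u$. Let $\hat A$ maximize the posterior among sets whose patterns each cover at least $\kappa N$ observations. W.h.p., $q_{\hat A}$ is within $o(1)$ of a Boolean function of $U$ attaining $H_*$, and the training error and true risk of $\hat A$ differ by $o(1)$. Its log posterior is below the unrestricted maximum by $(H_*-H(Y\mid U)+o(1))N$.*

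This gap is linear in $N$ whenever $p$ takes three or more values. The support thresholds in Theorems 3 and 4 of [1] therefore cannot be raised to a fixed fraction of the data without losing the MAP model.

## 6 An Example

Let $U_1$ be a fair coin, and let $U_2$ be independent of it with $P(U_2=1)=w$. The label is $U_1$, flipped with probability $0.3$ when $U_2=0$ and with probability $\zeta<0.3$ when $U_2=1$. The optimal classifier is the single literal $U_1=1$.

Table 1 evaluates Theorem 2 for the oriented MAP model.

| Data | Optimal risk | Training error | True risk | $\ell(A^*)\log J/N$ |
|---|---|---|---|---|
| $w=0$ | 0.300 | 0.300 | 0.300 | 0 |
| $w=0.01,\ \zeta=0.1$ | 0.298 | 0.100 | 0.397 | 0.283 |
| $w=0.01,\ \zeta=0.01$ | 0.297 | 0.010 | 0.414 | 0.549 |

*Table 1: Limits under the Poisson prior.*

Cleaner labels on a small group make the classifier worse. The model adopts that group's noise rate and fits the remaining observations down to the same rate.

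Theorem 5 of [1] bounds the true risk by the negative log likelihood per observation, in bits, plus a complexity term. In the last row, with likelihood parameters $\rho_+=\rho_-=0.99$, the first term tends to $h(0.01)/\log2\approx0.081$. Any valid complexity term must therefore be at least $0.33$ in the limit, even if it is claimed only for the oriented MAP model. Taking $w$ and $\zeta$ small, and replacing $0.3$ by a number near $1/2$, brings this lower bound arbitrarily close to $1/2$.

## 7 Conclusion

With many irrelevant attributes of the kind studied here, the BOA posterior compensates for its two-level likelihood by fitting noise. Under the Poisson prior the result is an explicit halftone of the label probability. A proportional support threshold prevents this, so it has a statistical role as well as a computational one.

Our results concern exact optimizers and are asymptotic. The surcharge that selects the halftone exceeds the error terms only by a factor of order $\log\log N$. We make no claim about simulated annealing at practical sample sizes. We also leave open the case of fair coins and the exact levels under the Beta-Binomial prior.

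## A Proofs

We use the Efron–Stein inequality [17, Theorem 3.1]. It states that the variance of a function of independent variables is at most half the sum of the mean squared changes caused by resampling one variable. We also use the standard binomial estimates

$$\frac{e^{-n\,\mathrm{kl}(k/n,x)}}{n+1}\le P(\mathrm{Bin}(n,x)=k)\le e^{-n\,\mathrm{kl}(k/n,x)}.\tag{2}$$

Let $\nu$ be the law of $Z$, and let $\bar\xi=\max(\xi,1-\xi)$. Let $n_{uy}$ count the observations with $(U,Y)=(u,y)$. W.h.p.,

$$|n_{uy}-NP(u,y)|\le N^{3/4}\quad\text{for all }u,y.\tag{3}$$

For a profile $(Q,q)$, put $\bar Q(u)=P(F=1\mid U=u)$ and

$$D(Q,q)=\mathbb E\,\mathrm{kl}(Q(U,Y),q(U))=I(Q)+\mathbb E\,\mathrm{kl}(\bar Q(U),q(U)).\tag{4}$$

On the compact set of profiles, $H$ and $I$ are continuous and $D$ is lower semicontinuous. We write $D_A=D(Q_A,q_A)$.

Four lemmas precede the proofs of the theorems.

**Lemma 1.** *There is $N'=N-O(N^{3/4})$ such that, for any data-independent weights $\pi(A)\ge0$ of total at most 1, w.h.p.*
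$$\sum_A\pi(A)e^{N'D_A}\le N^{O(1)}.$$
*One valid choice is $\pi_0(A)=\exp(-\sqrt N-(\Lambda+2)\ell(A))$.*

**Proof** (Of Lemma 1). Condition on all the values of $(U,Y)$. For fixed $A$, the counts $n_{uy}Q_A(u,y)$ are independent $\mathrm{Bin}(n_{uy},q_A(u))$ variables. By (2),
$$\mathbb E\exp\sum_{u,y}n_{uy}\,\mathrm{kl}(Q_A(u,y),q_A(u))\le (N+1)^{2^{r+1}}.$$
Choose $N'$ so that (3) implies $n_{uy}\ge N'P(u,y)$. Summing against $\pi$ and applying Markov's inequality gives the first claim.

For the second, set $x=e^{-\Lambda-2}=e^{-2}(\log N)/J$. With $a$ ranging over all patterns,
$$\sum_Ax^{\ell(A)}=\prod_a(1+x^{|a|})\le\exp\big((1+2x)^{J+r}\big)\le e^{\sqrt N}.\qquad\square$$

Define $\mathrm{cost}(A)=\log(P(\emptyset)/P(A))$. The posterior is proportional to
$$W(A)=e^{-\mathrm{cost}(A)}P(S\mid A).$$

**Lemma 2.** *The following hold uniformly in $A$.*

*(a) Under (3), $-\log P(S\mid A)=NH(Q_A)+O(N^{4/5})$.*

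*(b) For the Poisson prior, $\mathrm{cost}(A)=\ell(A)(\log J+O(1))+\log(|A|!)$.*

*(c) For the Beta-Binomial prior, $P(\emptyset)=e^{-o(N)}$. If all patterns of $A$ have length at most $L$, then $\mathrm{cost}(A)\le\ell(A)(\log J+O(1))$.*

**Proof** (Of Lemma 2). (a) Put $\psi(a,b)=(a+b)h(a/(a+b))$. Stirling's formula gives
$$-\log P(S\mid A)=\psi(\mathrm{TP},\mathrm{FP})+\psi(\mathrm{TN},\mathrm{FN})+O(\log N).$$
Replacing each $n_{uy}$ by $NP(u,y)$ moves the arguments by $O(N^{3/4})$ and the value by $O(N^{3/4}\log N)$.

(b) Let $d=J+r$. Apart from the term $\log(|A|!)$, a pattern of length $l$ contributes $\log(d!/(d-l)!)+O(l)$. Now use $(d/e)^l\le d!/(d-l)!\le d^l$.

(c) The probability that pool $l$ contributes nothing is
$$\prod_{0\le i<\alpha_l}\frac{\beta_l+i}{\beta_l+K_l+i}\ge(1+K_l)^{-\alpha_l}.$$
Since $K_l\le(2d)^l$, we get $-\log P(\emptyset)=O(L^2\log J)=o(N)$. Selecting $m$ specified patterns from that pool multiplies the probability by
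$$\prod_{0\le i<m}\frac{\alpha_l+i}{K_l+\beta_l-1-i}\ge(2K_l)^{-m}.\qquad\square$$

A *family* $\mathcal T(l_1,l_0)$ consists of all patterns on the irrelevant attributes that have $l_1$ literals $z_j=1$ and $l_0$ literals $z_j=0$. Its length is $l=l_1+l_0$ and its mass is $\mu=\xi^{l_1}(1-\xi)^{l_0}$. It is *admissible* if $L_0/2\le l\le3L_0/2$. Let $g(z)$ be the fraction of the family that $z$ satisfies, and put $\eta=(\log N)^{-1/2}$.

**Lemma 3.**

*(a) For $\tau=\Theta(\Lambda/N)$, there are two admissible families with $\mu/l=\tau(1+O(\eta))$, one with $\mu/l\le\tau$ and one with $\mu/l\ge\tau$.*

*(b) In an admissible family, $g(z)$ depends only on the Hamming weight $|z|$, and $\mathbb E|g(Z)-\mu|=O(\mu/\Lambda)$. Conditioning on a pattern of the family changes the law of $|Z|$ by $O(1/\Lambda)$ in total variation.*

*(c) If $T$ has length $O(\log N)$ and $T'$ is uniform in an admissible family of mass $\mu$, then $\mathbb E\,\nu(T'\mid T)^2=O(\mu^2)$.*

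**Proof** (Of Lemma 3). (a) Put $G(l_1,l_0)=\log(\mu/l)$ and $\alpha=\log\xi/\log(1-\xi)$. Let $L'\sim L_0$ solve $L'h(\xi)+\log L'=\log(1/\tau)$. Rounding $(\xi L',(1-\xi)L')$ gives an integer point with $G=\log\tau+O(1)$.

The group $\mathbb Z\log\xi+\mathbb Z\log(1-\xi)$ is dense in $\mathbb R$. Hence, for any fixed $\delta>0$, a bounded integer shift gives a point $v_0$ with
$$\log\tau-\delta\le G(v_0)\le\log\tau.$$

Dirichlet's approximation theorem gives integers $1\le b\le1/\eta$ and $a$ with $|b\alpha-a|\le\eta$. Adding $v=(b,-a)$ changes $\log\mu$ by $O(\eta)$. It changes the length by $b-a$, and $|b-a|=\Theta(b)$ because $\alpha\ne1$.

Let $K=\lfloor\epsilon_0L'/b\rfloor$, where $\epsilon_0=\epsilon_0(\xi)$ is small enough that $v_0+kv$ has nonnegative entries and admissible length for $|k|\le K$. Consecutive values of $G$ on this progression differ by $O(\eta+b/L')=O(\eta)$.

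Let $l_*\sim L'$ be the length at $v_0$. The linear part of $G$ cancels in the second difference:
$$G(v_0+Kv)+G(v_0-Kv)-2G(v_0)=-\log\Big(1-\frac{K^2(b-a)^2}{l_*^2}\Big).$$
For large $N$ this exceeds a positive constant that depends only on $\xi$. Take $2\delta$ to be that constant. Then one endpoint has $G\ge\log\tau$. Walking from $v_0$ to that endpoint crosses $\log\tau$ in a step of size $O(\eta)$, which gives both families.

(b) By symmetry, $g(z)=\nu(T\mid |Z|=|z|)$ for any $T$ in the family. Thus $\mathbb E|g-\mu|$ equals $2\mu$ times the total variation distance in the statement.

The two laws of $|Z|$ are those of $l_1+X$ and $\mathrm{Bin}(l,\xi)+X$, with $X\sim\mathrm{Bin}(J-l,\xi)$ independent. By unimodality, a unit shift changes the law of $X$ by its largest atom, which is $O(J^{-1/2})$. The distance is therefore $O(l/\sqrt J)=O(1/\Lambda)$.

(c) If the two patterns share $k$ attributes, then $\nu(T'\mid T)^2\le\mu^2\omega^k$, where $\omega=(1-\bar\xi)^{-2}$. Any $i$ specified attributes all occur in $T'$ with probability at most $(l/J)^i$. Hence $\mathbb E\,\omega^k\le(1+\omega l/J)^{|T|}=O(1)$. $\square$

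The next lemma bounds the effect of planting one random set on a function with bounded differences.

**Lemma 4.** *Give $\{0,1\}^n$ the product Bernoulli$(x)$ measure, with expectation $\mathbb E_x$, and put $\Gamma=1/\min(x,1-x)$. Suppose $\Phi$ changes by at most 2 when one coordinate changes, and put*
$$d_i=\mathbb E_x[\Phi\mid y_i=1]-\mathbb E_x[\Phi\mid y_i=0].$$
*For a random index $T$, let $\varphi_T\le\Gamma_*$ be a probability density with respect to this measure that depends only on the coordinates in a set $C_T$. If $\tilde y$ has density $\mathbb E_T\varphi_T$, then*
$$\Big|\mathbb E\Phi(\tilde y)-\mathbb E_x\Phi-\sum_i(\mathbb E\tilde y_i-x)d_i\Big|\le\sqrt{n\,\Xi},\qquad \Xi=\mathbb E\big[\mathbf 1_{j\ge2}\min(\Gamma^j,\Gamma_*)\big].$$
*Here $j=|C_T\cap C_{T'}|$ for an independent copy $T'$.*

**Proof** (Of Lemma 4). Use the orthonormal basis of products of the functions $(y_i-x)/\sqrt{x(1-x)}$. Let $\Pi$ be the projection onto degrees at least two. The left side equals $|\langle\Phi,\Pi\,\mathbb E_T\varphi_T\rangle|$. Efron–Stein gives $\mathrm{Var}_x\Phi\le n$, so the square of the left side is at most
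$$n\,\mathbb E_{T,T'}\langle\Pi\varphi_T,\Pi\varphi_{T'}\rangle.$$

Only basis functions on $C_T\cap C_{T'}$ contribute to the inner product, so it vanishes if $j\le1$. Otherwise it is at most the product of the $L^2$ norms of the two marginal densities on the intersection. Each marginal has mean 1 and is bounded by $\min(\Gamma^j,\Gamma_*)$. This number therefore bounds its squared norm. $\square$

**Proof** (Of Theorem 1(a)). Lemma 1 with $\pi_0$ gives, for all $A$,
$$N'D_A\le(\Lambda+2)\ell(A)+O(\sqrt N).\tag{5}$$
The first claim follows from $I(Q_A)\le\min(D_A,\log2)$.

For the second, we may assume $|A|\le N/(\Lambda\log N)$. Choose $k=O(\log N)$ with $\bar\xi^{\,k-r}\le N^{-2}$. Let $A'$ consist of the patterns of $A$ longer than $k$, each truncated to $k$ literals. Then $q_{A'}\le1/N$ and $\ell(A')=O(N/\Lambda)$, so (5) gives $D_{A'}=O(1)$.

Since $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$, it follows that $Q_{A'}=O(1/\log N)$. Deleting the long patterns from $A$ thus changes $Q_A$ by $o(1)$. By the first claim, the remaining patterns contain at least $(\delta-o(1))N/\Lambda$ literals. Each of them contains at most $k$. $\square$

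**Proof** (Of Theorem 1(b)). In a cell where $Q=0$ we use no pattern. In a cell where $Q=1$ we use the pattern $U=u$.

Fix any other cell, and condition on the set of its $n=Nw_u+O(N^{3/4})$ observations, which we call rows. Write
$$p=p_u,\qquad q=\bar Q(u),\qquad \rho=P(Y=1\mid F=1,u),\qquad\sigma=P(Y=1\mid F=0,u).$$
These numbers lie in $(0,1)$, with $p=q\rho+(1-q)\sigma$ and $\rho\ne p$. Put $c=\Lambda\log N$.

We look for patterns on $Z$ that cover about $q\rho n$ positive rows and $q(1-\rho)n$ negative rows. We plant such patterns, and then remove them from the label distribution one at a time.

**Step 1: Choose the families.** Let $B$ be a large constant, to be fixed in Step 5. Start with $n_0=n$ and $x_0=p$. At step $t$, apply Lemma 3(a) with
$$\tau=\frac{\Lambda-B}{n_{t-1}\,\mathrm{kl}(\rho,x_{t-1})}$$
to obtain a family $\mathcal T_t$ of mass $\mu_t$ and length $l_t$. Set $m_t=n_{t-1}\mu_t$ and $n_t=n_{t-1}-m_t$. Define $\rho_t$ near $\rho$, and then $x_t$, by
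$$m_t\,\mathrm{kl}(\rho_t,x_{t-1})=l_t(\Lambda-B),\qquad x_{t-1}=\mu_t\rho_t+(1-\mu_t)x_t.\tag{6}$$
Stop at the first $M$ with $n_M\le(1-q)n$.

We check by induction that this is possible. Suppose $x_{t-1}$ is within $O(c/N)$ of the segment between $p$ and $\sigma$. That segment is bounded away from $0$, $1$ and $\rho$. Hence $m_t=\Theta(c)$, with constants that do not depend on $B$ for large $N$.

The derivative of $\mathrm{kl}(\cdot,x_{t-1})$ near $\rho$ is bounded away from zero. So (6) has a solution $\rho_t=\rho+O(\eta)$, and the two families of Lemma 3(a) give solutions on opposite sides of $\rho$. Choose the family for which $\rho_t-\rho$ opposes the accumulated drift $\sum_{i<t}m_i(\rho_i-\rho)$. The drift then stays $O(c)$, so
$$n_tx_t=np-(n-n_t)\rho+O(c).$$
This keeps $x_t$ within $O(c/N)$ of the segment and completes the induction.

We conclude that $M=\Theta(N/c)$, that $\sum_t\mu_t=O(1)$, and that
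$$\sum_t m_t=qn+O(c),\qquad\sum_t m_t\rho_t=q\rho n+O(c),\qquad x_M=\sigma+O(c/N).\tag{7}$$

**Step 2: Count the literals.** By (6),
$$n_{t-1}h(x_{t-1})-n_th(x_t)-m_th(\rho_t)=m_t\,\mathrm{kl}(\rho_t,x_{t-1})+n_t\,\mathrm{kl}(x_t,x_{t-1})\ge l_t(\Lambda-B).$$
Sum over $t$ and expand $h(\rho_t)$ around $\rho$. The linear terms total $O(c)$ by the drift bound, and the quadratic terms total $O(N\eta^2)=O(N/\Lambda)$. Therefore
$$(\Lambda-B)\sum_tl_t\le n\big[h(p)-qh(\rho)-(1-q)h(\sigma)\big]+O(N/\Lambda).\tag{8}$$
The bracket equals $I(Y;F\mid U=u)$.

**Step 3: Plant the patterns.** For attributes $z$ and labels $y$ on the $n$ rows, define
$$\Phi(z,y)=\min_{A\in\mathcal T_1\times\dots\times\mathcal T_M}\Big(|\mathrm{TP}(A)-q\rho n|+|\mathrm{FP}(A)-q(1-\rho)n|\Big).$$
Changing one row changes $\Phi$ by at most 2.

Draw $T_t$ uniformly from $\mathcal T_t$, independently of each other and of $z$. For $0\le t\le M$, generate conditionally independent labels $y^{(t)}$ as follows:

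- A row first covered by $T_i$, with $i\le t$, receives a Bernoulli$(\rho_i)$ label.
- A row covered by none of $T_1,\dots,T_t$ receives a Bernoulli$(x_t)$ label.

Then $(z,y^{(0)})$ has the law of the real data.

Let $g_t$ be the function $g$ of the family $\mathcal T_t$. Given its attributes, a row satisfies the patterns $T_t$ independently, with probabilities $g_t$. By Lemma 3(b), $\sum_t\mathbb E|g_t-\mu_t|=O(1/\Lambda)$. The law of the row's first covering index is thus within $O(1/\Lambda)$ in total variation of the law that gives $t$ probability $\mu_t\prod_{i<t}(1-\mu_i)=m_t/n$. By (7), under $y^{(M)}$ the expected TP and FP of the planted set are within $O(N/\Lambda)$ of their targets.

Generate each label from a uniform variable attached to its row. Resampling $T_t$ affects only the rows that satisfy the old or the new pattern, and their number has second moment $O(c^2)$. Efron–Stein bounds the variances of TP and FP by $O(N+Mc^2)=O(Nc)$. Hence
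$$\mathbb E\,\Phi(z,y^{(M)})=O(N/\Lambda).\tag{9}$$

**Step 4: Remove one planted pattern.** Fix $t$ and write $\mu,m,l,x$ for $\mu_t,m_t,l_t,x_t$. Condition on $z$, on $T_1,\dots,T_{t-1}$, and on the labels of the rows those patterns cover. Let $\mathcal R$ be the set of remaining rows. Let $V_T$ be the set of rows in $\mathcal R$ that satisfy $T=T_t$.

To apply Lemma 4 we first modify $y^{(t)}$. Let $C_T$ consist of the first $\min(|V_T|,\lfloor m\rfloor)$ rows of $V_T$. Let $\tilde y$ be uniform on $C_T$ subject to having exactly $\lfloor\rho_t|C_T|\rfloor$ ones, and independent Bernoulli$(x)$ elsewhere in $\mathcal R$.

We can obtain $\tilde y$ from $y^{(t)}$ by resampling the labels in $V_T\setminus C_T$ and flipping randomly chosen surplus ones or zeros in $C_T$. The expected number of changes is at most
$$\Delta=\mathbb E_T\big||V_T|-m\big|+\sqrt m+2.$$
By (2) and (6), and since $x_t-x_{t-1}=O(c/N)$, the density of $\tilde y$ given $T$ is at most
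$$\Gamma_*=O(c)\,e^{l(\Lambda-B)}.$$

The labels $y^{(t-1)}$ on $\mathcal R$ are independent with mean $x+\mu(\rho_t-x)$. The part of their density of degree at least two has norm $O(N\mu^2)$. The expansion in the proof of Lemma 4 therefore holds for them with error $O(N^{3/2}\mu^2)=o(1)$.

Subtract this expansion from the one for $\tilde y$. We have $|d_i|\le2$, and the mean of $y_i^{(t)}$ is $x+g_t(z_i)(\rho_t-x)$. The means of $\tilde y$ and $y^{(t)}$ differ by at most $\Delta$ in total. Conditionally, then,
$$\big|\mathbb E\Phi(z,y^{(t)})-\mathbb E\Phi(z,y^{(t-1)})\big|\le4\Delta+2\sum_i|g_t(z_i)-\mu|+\sqrt{N\,\Xi}+o(1).\tag{10}$$

**Step 5: Bound the three errors.** We show that each term of (10) has expectation $O(\log N)$. For the middle term this is Lemma 3(b), since $n\mu/\Lambda=O(\log N)$.

*The term $\Delta$.* Given $T_1,\dots,T_t$, the count $|V_T|$ is $\mathrm{Bin}(n,\mu X)$, where
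$$X=\nu(\text{no earlier pattern applies}\mid T_t).$$
Also $m=n\mu\prod_{i<t}(1-\mu_i)$. The product $\prod_{i<t}(1-g_i(Z))$ is a function of $|Z|$ with values in $[0,1]$. Both parts of Lemma 3(b) therefore give
$$\mathbb E[X\mid T_t]=\prod_{i<t}(1-\mu_i)+O(1/\Lambda).$$
Resampling $T_i$ as $T_i'$ changes $X$ by at most $\nu(T_i\mid T_t)+\nu(T_i'\mid T_t)$. By Efron–Stein and Lemma 3(c), $\mathrm{Var}(X\mid T_t)=O(\sum_i\mu_i^2)=O(c/N)$. Hence
$$\mathbb E\Delta=O(\sqrt c+c/\Lambda)=O(\log N),$$
where we used $\Lambda=O(\log N)$.

*The term $\Xi$.* Fix $T,T'\in\mathcal T_t$, and let $s$ be the number of literals of $T'$ that are not in $T$. The overlap $j$ is at most the number of rows satisfying both patterns. That number is binomial with mean
$$b=n\,\nu(T\wedge T')\le n\mu\bar\xi^{\,s}.$$
For given $T$, at most $(2Jl)^s$ patterns $T'$ have a given value of $s$. Also $|\mathcal T_t|\ge(J/l)^l\ge e^{l(\Lambda-C_0)}$ for a constant $C_0$. Choose a constant $s_1$, independent of $B$, such that $\Gamma n\mu\bar\xi^{\,s_1}\le l\Lambda/2$. We split the pairs into three classes.

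- Pairs with $s\le s_1$ contribute at most $N^{O(1)}\Gamma_*/|\mathcal T_t|\le N^{O(1)}e^{-l(B-C_0)}$ to $\mathbb E\,\Xi$. We fix $B$ so that this is at most $N^{-2}$.
- Pairs with $s>s_1$ and $b>1$ have $s=O(\log\log N)$, so there are $e^{o(l\Lambda)}$ of them for each $T$. Each has $\mathbb E\,\Gamma^j\le e^{\Gamma b}\le e^{l\Lambda/2}$. They contribute at most $e^{-l\Lambda/3}$.
- Pairs with $b\le1$ have $\mathbb E[\mathbf 1_{j\ge2}\Gamma^j]\le\sum_{i\ge2}(\Gamma b)^i/i!\le e^\Gamma b^2$. By Lemma 3(c), they contribute $O(n^2\mu^4)=O(c^4/N^2)$.

Thus $\mathbb E\sqrt{N\Xi}\le\sqrt{N\,\mathbb E\,\Xi}=o(1)$.

**Step 6: Combine the steps.** Sum (10) over the $M=O(N/c)$ steps and use (9). This gives $\mathbb E\,\Phi(z,y^{(0)})=O(N/\Lambda)$. The real rows are independent, so Efron–Stein gives $\mathrm{Var}\,\Phi=O(N)$. Hence $\Phi=O(N/\Lambda)$ w.h.p.

Take patterns attaining this minimum, and add the $r$ literals of $U=u$ to each. The added literals number $rM=O(N/\Lambda^2)$, and each pattern has length at most $2L_0$. Patterns built for different cells cover disjoint sets of rows. By (3), their union has $\|Q_A-Q\|=O(1/\Lambda)$. Summing (8) over the cells gives the bound on $\ell(A)$. $\square$

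**Proof** (Of Theorem 2). Put $\varepsilon=(\log\log N)/\Lambda$. Then $\log J=(1+\varepsilon)\Lambda$, $\varepsilon\to0$, and $1/\Lambda=o(\varepsilon)$.

**Step 1: Identify the ties at leading order.** By (4) and the chain rule,
$$H(Q)+D(Q,q)=H(Y\mid U)+I(Y;U\mid F)+\mathbb E\,\mathrm{kl}(\bar Q(U),q(U)).\tag{11}$$
Thus $H+D\ge H(Y\mid U)$. Equality holds exactly when $q=\bar Q$ and $Y$ is independent of $U$ given $F$.

In that case $F$ is nonconstant, because $p$ is. With $\theta_f=P(Y=1\mid F=f)$, we get $p_u=\theta_0+(\theta_1-\theta_0)q(u)$. The minimizers of (11) are therefore the calibrated profiles and their complements.

For such a profile, $I=H(Y\mid U)-H(Y\mid F)$. The value $H(Y\mid F)$ is the height, at the point $P(Y=1)$, of the chord of $h$ over $[\theta_0,\theta_1]$. By strict concavity, this height is largest only for the levels $(p_{\min},p_{\max})$. So every minimizer of (11) has $I\ge I_0$, with equality only for the halftone profile and its complement.

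**Step 2: Lower bound for the best weight.** The array $Q^\circ$ is regular, and $H$ is smooth near it. Let $A^\circ$ be the pattern set that Theorem 1(b) gives for $Q^\circ$. It has $\log(|A^\circ|!)=O(N/\Lambda)$. Lemma 2 then yields
$$-\log W(A^\circ)\le N\big[H(Q^\circ)+(1+\varepsilon)I_0+O(1/\Lambda)\big]=N\big[H(Y\mid U)+\varepsilon I_0+o(\varepsilon)\big].\tag{12}$$

**Step 3: Upper bound for the other profiles.** By Lemma 2(b), $\mathrm{cost}(A)\ge\gamma(\Lambda+2)\ell(A)$ for some $\gamma=1+\varepsilon+O(1/\Lambda)$, and $\gamma\ge1$ for large $N$. Hence
$$W(A)\le e^{O(N^{4/5})}\big(\pi_0(A)e^{N'D_A}\big)^\gamma\,e^{-N[H(Q_A)+\gamma'D_A]},$$
where $\gamma'=\gamma N'/N=1+\varepsilon+o(\varepsilon)$.

Fix $\delta>0$, and let $\mathcal B$ be the compact set of profiles at distance at least $\delta$ from both the halftone profile and its complement. Since $\sum a_i^\gamma\le(\sum a_i)^\gamma$ for nonnegative $a_i$, Lemma 1 gives
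$$\sum_{A:\,(Q_A,q_A)\in\mathcal B}W(A)\le\exp\Big(-N\min_{\mathcal B}(H+\gamma'D)+O(N^{4/5})\Big).\tag{13}$$

We claim that this minimum is at least $H(Y\mid U)+\varepsilon(I_0+\delta')$ for some $\delta'>0$ and all large $N$. If not, there is a sequence of profiles in $\mathcal B$ with
$$\big[H+D-H(Y\mid U)\big]+(\gamma'-1)D\le\varepsilon(I_0+o(1)).$$
Both terms on the left are nonnegative. So the first tends to zero, and $\limsup D\le I_0$. By lower semicontinuity, a limit point in $\mathcal B$ minimizes (11) and has $I\le I_0$. This contradicts Step 1.

**Step 4: Combine Steps 2 and 3.** The sum in (13) is $o(W(A^\circ))$. Therefore $\mathcal B$ has posterior mass $o(1)$ and contains no MAP profile. Since $\delta$ is arbitrary, the statements about profiles follow.

In particular, $I(Q_{A^*})\to I_0$ and $H(Q_{A^*})\to H(Y\mid U)-I_0$. Theorem 1(a) gives the lower bounds on $\ell(A^*)$ and $|A^*|$. From $W(A^*)\ge W(A^\circ)$ we get $\mathrm{cost}(A^*)\le N(I_0+o(1))$, and Lemma 2(b) turns this into the upper bound on $\ell(A^*)$.

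Finally, $A^\circ$ is oriented, while sets near the complementary profile are not. The same comparison thus proves the statement for oriented sets. $\square$

**Proof** (Of Theorem 3). The patterns of $A^\circ$ have length at most $2L_0\le L$. By Lemma 2,
$$W(A^\circ)\ge e^{-NH(Y\mid U)-o(N)}.$$
Let $\mathcal B$ be the set of profiles at distance at least $\delta$ from all minimizers of (11). Lemma 1 with $\pi=P$, together with Lemma 2, bounds the total weight of $\mathcal B$ by
$$\exp\Big(-N'\min_{\mathcal B}(H+D)+o(N)\Big).$$
By compactness and lower semicontinuity, this minimum exceeds $H(Y\mid U)$. So $\mathcal B$ contains no MAP profile.

Step 1 of the preceding proof now gives $I(Q_{A^*})\ge I_0-o(1)$, and Theorem 1(a) gives the size bound. $\square$

**Proof** (Of Theorem 4).

**Step 1: Frequent patterns cannot fit noise.** Choose $k$ with $\bar\xi^{\,k}\le\kappa/2$. By Hoeffding's inequality and a union bound, w.h.p. no conjunction of $k$ irrelevant literals covers $\kappa N$ observations. Within each cell, every allowed $f_A$ is then an *or* of patterns on $Z$ of length less than $k$.

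We claim that for every $\delta>0$, such a function $f$ satisfies $f^-\le f\le f^+$ and $\mathbb E(f^+-f^-)\le\delta$, for Boolean functions $f^\pm$ that depend on $O_{k,\delta}(1)$ attributes. We use induction on $k$, constant functions being trivial. Choose $m$ with $(1-(1-\bar\xi)^k)^m\le\delta$.

If $f$ contains $m$ patterns on disjoint sets of attributes, let $f^-$ be their *or* and let $f^+=1$. Otherwise, a maximal disjoint collection gives at most $km$ attributes that meet every pattern. Each assignment to these attributes shortens or removes every pattern. Applying the induction hypothesis to each assignment proves the claim.

There are only $N^{O(1)}$ possible functions $f^\pm$. Hoeffding's inequality therefore gives
$$Q_A(u,y)=q_A(u)+o(1)$$
uniformly over allowed sets. This proves the statement about training error.

**Step 2: Minimize the likelihood term.** Write $H(q)$ for $H(Q)$ when $Q(u,y)=q(u)$. This function is concave, so its minimum over $[0,1]$-valued $q$ is $H_*$.

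Since $p$ is nonconstant, $H_*<H(Y)$. At any minimizer, the events $F=0$ and $F=1$ thus have positive probability and different positive rates. If $0<q(u)<1$, then $p_u$ differs from at least one of these rates, and $H$ is strictly concave in $q(u)$ at that point. This is impossible at a minimum, so all minimizers are Boolean.

Every union of cells is allowed w.h.p. and has cost $o(N)$. By Lemma 2, every pattern set has cost at least $-o(N)$. It follows that $H(q_{\hat A})\to H_*$ and $-\log W(\hat A)=NH_*+o(N)$. Compactness gives the statement about $q_{\hat A}$.

The proofs of Theorems 2 and 3 show that the unrestricted minimum of $-\log W$ is $NH(Y\mid U)+o(N)$. This gives the stated gap. $\square$
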